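# Prediction with Advice of Experts Who Come Late

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider prediction with expert advice where experts join the game at arbitrary steps and the regret to each expert is counted from its arrival. We show that the regret to an expert of weight $p$ and age $a$ can be kept below $\sqrt{a\ln(1/p)}+30\sqrt a$, and that the leading constant 1 is optimal. This constant lies strictly between the classical $1/\sqrt2$ for experts present from the start and the $\sqrt2$ given by Hoeffding supermartingales. The same algorithm and lower bound determine strongly adaptive quantile regret up to an additive $O(\sqrt a)$. On an interval of length $a$ ending at step $T$, the regret to the top $\epsilon$-quantile is $\frac{\sqrt a}{2}\big(\sqrt{\ln(T/a)}+\sqrt{\ln(T/a)+2\ln(1/\epsilon)}\big)$. The algorithm is a cascade of defensive forecasters.

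## 1 INTRODUCTION

In prediction with expert advice, Learner repeatedly combines the decisions of several Experts and tries to keep his cumulative loss close to theirs. Throughout, losses lie in $[0,1]$. If $N$ Experts play for a known number $T$ of steps, the optimal regret is asymptotically $\sqrt{(T/2)\ln N}$ (Cesa-Bianchi and Lugosi, 2006, Theorems 2.2 and 3.7).

Following Chaudhuri et al. (2009), Chernov and Vovk (2010) replaced $N$ by an effective number of Experts $1/\epsilon$. Their algorithm guarantees
$$L_T\le L_T^\epsilon+2\sqrt{T\ln\frac1\epsilon}+7\sqrt T \tag{1}$$
for all $T$ and $\epsilon$, where $L_T$ is Learner's loss and $L_T^\epsilon$ is the loss of the $\epsilon N$th best Expert. They note in passing that the number of Experts becomes unknown in a precise sense if Experts may come late, the regret to each being counted from its arrival.

We ask how much harder it is to compete with a late Expert. The bound should depend on the Expert's *age* $a$, the number of steps it has played, and this creates a conflict. Learner must start following a good newcomer quickly. But he loses a little to the old Experts whenever he follows a newcomer who was only lucky, and there may be many newcomers.

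We show that the regret to every Expert of weight $p$ can be kept, at every age $a$, below
$$\sqrt{a\ln\frac1p}+30\sqrt a. \tag{2}$$
Only the constant 30 can be improved (Corollary 4). Thus lateness costs a factor of exactly $\sqrt2$: to leading order, $N$ late Experts are as hard as $N^2$ punctual ones.

Our main result (Theorem 2) is more general and covers every interval of steps. For a fixed pool of Experts, it says that on each interval $I$ of length $a$ ending at step $T$,
$$L_I\le L_I^\epsilon+\frac{\sqrt a}{2}\left(\sqrt{\ln\frac Ta}+\sqrt{\ln\frac Ta+2\ln\frac1\epsilon}\right)+30\sqrt a. \tag{3}$$
Bounds that hold on all intervals are called strongly adaptive (Daniely et al., 2015). The order $\sqrt{a\ln(NT)}$ is well known, but as far as we know the leading term had not been identified even for two Experts. By Theorem 3, no strategy satisfying a bound like (1) can improve on (3) by more than $O(\sqrt a)$, except possibly on intervals of polylogarithmic length.

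The algorithm is a form of defensive forecasting with two changes. First, it does not test the regret directly. It tests separately whether Learner has been unlucky and whether the Experts have been lucky, and these tests give the two square roots in (3). Second, the tests are financed by a small fee charged to the longer time scales. This lets a test have the square root of the weight that a union bound would allow.

Section 2 describes the game. Section 3 gives the algorithm, proves the upper and lower bounds, and compares them with earlier work. Section 4 contains the technical lemmas.

## 2 NOTATION AND SETUP

We use decision-theoretic online learning with a growing pool of Experts.

---
**Protocol 1** Learning with Late Experts

**for** $t=1,2,\dots$ **do**
1. Finitely many new Experts come (at least one if $t=1$). Let $\mathcal N_t$ be the set of all Experts present.
2. Learner announces a probability distribution $\vec\gamma_t$ on $\mathcal N_t$.
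3. Reality announces losses $\omega_{t,n}\in[0,1]$, $n\in\mathcal N_t$.
4. Learner loses $\vec\gamma_t\cdot\vec\omega_t$.

---

Experts are numbered in order of arrival. Expert $n$ comes at step $s_n$ with a weight $p_n>0$, and $\sum_np_n\le1$. Learner knows nothing about future arrivals. In a *fixed pool*, all Experts come at step 1 and their weights sum to 1. Upper bounds for Protocol 1 carry over to any convex game with losses in $[0,1]$, by mixing the Experts' decisions with the weights $\vec\gamma_t$.

Let $I=\{s,\dots,T\}$ be an interval of length $a=T-s+1$. We write $L_I$ for Learner's loss on $I$ and $L_I^n$ for the loss on $I$ of an Expert $n\in\mathcal N_s$. At step $T$ this Expert has age $a_n=T-s_n+1\ge a$. Its *discounted weight* is its weight times the fraction of its life occupied by $I$:
$$\hat p_n=p_n\frac a{a_n},\qquad P_I=\sum_{n\in\mathcal N_s}\hat p_n\le1.$$
For $\epsilon\in(0,1]$, let $L_I^\epsilon$ be any number such that the Experts $n\in\mathcal N_s$ with $L_I^n\le L_I^\epsilon$ have total discounted weight at least $\epsilon P_I$. In a fixed pool $P_I=a/T$, and $L_I^\epsilon$ is the usual $\epsilon$-quantile of the losses on $I$.

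Our bounds are expressed through the function
$$\Psi(P,\epsilon)=\frac12\left(\sqrt{\ln\frac1P}+\sqrt{\ln\frac1{P\epsilon^2}}\right),\qquad P,\epsilon\in(0,1].$$
By concavity of the square root,
$$\Psi(P,\epsilon)\le\sqrt{\ln\frac1{P\epsilon}}. \tag{4}$$
We write $z^+=\max\{z,0\}$.

## 3 ALGORITHM AND BOUNDS

### 3.1 A CASCADE OF DEFENSIVE FORECASTERS

The algorithm consists of layers $k=0,1,2,\dots$. Layer $k$ starts at step $2^k$ and is responsible for intervals of length about $4^k$. Each layer receives a distribution on the Experts from the layer above, corrects it, and passes it down.

The parameters of layer $k$ are *stakes* $q^k_{t,n}>0$, $n\in\mathcal N_t$, which must be known at step $t$. Put $q^k_t(S)=\sum_{n\in S}q^k_{t,n}$ and $Q_t^k=q^k_t(\mathcal N_t)$. The stakes are *admissible* if $q^k_{t,n}$ is non-increasing in $t\ge s_n$ and $Q^k_t\le1$.

We now describe one layer and omit the superscript $k$. Let $\ell_t$ be the loss of its input at step $t$, and let $\eta_i=i2^{-k}$ for $i=1,2,\dots$. At each step the layer makes two forecasts, $\mu_t$ for the loss of its input and $\nu_t$ for the loss of a good Expert. It keeps the counters
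$$A_{t,n,i}=\big(A_{t-1,n,i}+\ell_t-\mu_t-\eta_i/8\big)^+,\qquad B_{t,n,i}=\big(B_{t-1,n,i}+\nu_t-\omega_{t,n}-\eta_i/8\big)^+.$$
They start from 0 at the first step when both the layer and Expert $n$ exist. The counters $A$ record the bad luck of the input, and the counters $B$ record the good luck of the Experts.

Let $\phi(z)=e^z-1-z$ for $z\ge0$ and $\phi(z)=0$ for $z<0$. For $y\in[-1,1]$ define
$$F_t(y)=2^k\sum_{n\in\mathcal N_t}q_{t,n}\sum_{i\ge1}i^{-4}\,\phi\big(\eta_i(A_{t-1,n,i}+y)-\eta_i^2/8\big),$$
$$G_{t,n}(y)=2^kq_{t,n}\sum_{i\ge1}i^{-4}\,\phi\big(\eta_i(B_{t-1,n,i}+y)-\eta_i^2/8\big).$$
The counters and terms with $\eta_i\ge8$ are always zero, so the sums are finite. Put
$$f(\mu)=F_t(1-\mu)-F_t(-\mu),\qquad g_n(\nu)=G_{t,n}(\nu)-G_{t,n}(\nu-1),\qquad g=\sum_ng_n.$$
The layer looks for $w\in[0,1]$ and $0\le\nu\le\mu\le1$ such that
$$\begin{aligned}&f(\mu)\ge w,\ \text{with equality if }\mu<1;\\&g(\nu)\ge w,\ \text{with equality if }\nu>0;\\&w=1\ \text{if }\nu<\mu.\end{aligned}\tag{5}$$
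Lemma 5 shows that such numbers exist.

---
**Algorithm 1** Cascade of Defensive Forecasters

**for** $t=1,2,\dots$ **do**
1. Let $\vec\gamma$ be any distribution on $\mathcal N_t$.
2. **for** $k=\lfloor\log_2t\rfloor,\dots,1,0$ **do**
   - Find a solution $(w,\mu_t,\nu_t)$ of (5) for layer $k$.
   - Put $u_n=g_n(\nu_t)/g(\nu_t)$. If $g(\nu_t)=0$, let $\vec u$ be any distribution.
   - Replace $\vec\gamma$ by $(1-w)\vec\gamma+w\vec u$.
3. Announce $\vec\gamma_t=\vec\gamma$, get $\vec\omega_t$, and update all counters.

---

Lemma 7 gives the following guarantee for any admissible stakes. Let $I=\{s,\dots,T\}$ have length $a$, let $4^k\le a<4^{k+1}$, and let $S\subseteq\mathcal N_s$ be non-empty. Then
$$L_I-\max_{n\in S}L_I^n\le\sqrt{\frac a2\ln\frac1{q_T^k(\mathcal N_s)}}+\sqrt{\frac a2\ln\frac1{q_T^k(S)}}+11\sqrt a+\frac12\sum_{j=0}^k2^{-j}\sum_{t\in I}Q^j_t. \tag{6}$$
We call the last term the *fee*. Larger stakes reduce the two square roots and increase the fee.

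### 3.2 UPPER BOUNDS

We choose the stakes with the help of a slightly damped square root,
$$\psi(y)=\sqrt y\,\exp\Big(-\sqrt{1+\ln(1/y)}\Big),\qquad 0<y\le1.$$
We have $\psi(1)=1/e$ and $1/2\le y\psi'(y)/\psi(y)\le1$. Hence $\psi(y)$ and $\psi(y)/\sqrt y$ are non-decreasing, while $\psi(y)/y$ is non-increasing.

For $x=\ln(1/(P\epsilon^2))$,
$$2\ln\frac5{\epsilon\psi(P)}\le x+2\sqrt x+2+2\ln5\le(\sqrt x+2.3)^2.$$
Using this inequality and its special case $\epsilon=1$, we get
$$\sqrt{\frac a2\ln\frac5{\psi(P)}}+\sqrt{\frac a2\ln\frac5{\epsilon\psi(P)}}\le\big(\Psi(P,\epsilon)+2.3\big)\sqrt a. \tag{7}$$

The simplest application has constant stakes. Here Learner decides in advance what regret per step, $\rho$, he accepts in the long run.

**Theorem 1.** *For a fixed pool and any $\rho>0$, Algorithm 1 with suitable stakes guarantees*
$$L_I\le L_I^\epsilon+\big(\Psi(\min\{1,\rho^2a\},\epsilon)+14\big)\sqrt a+\rho a$$
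*for every $a$, every interval $I$ of length $a$, and every $\epsilon\in(0,1]$.*

*Proof.* The stakes $q^j_{t,n}=\frac45p_n\psi(\min\{1,4^j\rho^2\})$ are admissible. Let $P=\min\{1,\rho^2a\}$ and $S=\{n\mid L_I^n\le L_I^\epsilon\}$. Since $4^k>a/4$ in (6), we have
$$q^k_{T,n}\ge\tfrac45p_n\psi(P/4)\ge p_n\psi(P)/5.$$
So (7) bounds the two square roots in (6).

To bound the fee, split the layers according to whether $2^j\rho\ge1$:
$$\sum_{j\ge0}2^{-j}\psi(\min\{1,4^j\rho^2\})\le\frac{2\rho}e+\rho\sum_{d\ge0}e^{-\sqrt{1+d\ln4}}\le\frac\rho e\Big(3+\frac4{\ln4}\Big)<2.2\rho.$$
Here the sum over $d$ was bounded by its first term plus an integral. The fee is thus at most $\frac12\cdot\frac45\cdot2.2\,\rho a<\rho a$. □

The main theorem needs no parameter and allows late Experts.

**Theorem 2.** *In Protocol 1, Algorithm 1 with suitable stakes guarantees*
$$L_I\le L_I^\epsilon+\big(\Psi(P_I,\epsilon)+30\big)\sqrt a$$
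*for every $a$, every interval $I$ of length $a$, and every $\epsilon\in(0,1]$. In particular, it achieves (2), and for a fixed pool it achieves (3).*

*Proof.* For layer $j$ and $n\in\mathcal N_t$, put
$$\tilde p_{t,n}=\frac{4^jp_n}{4^j+t-s_n+1},\qquad P_{t,n}=\sum_{m\le n}\tilde p_{t,m},\qquad q^j_{t,n}=\frac{\tilde p_{t,n}}{P_{t,n}}\,\psi(P_{t,n}).$$
Also let $P^j_t=\sum_{n\in\mathcal N_t}\tilde p_{t,n}\le1$.

*Admissibility.* If $m\le n$ then $s_m\le s_n$, so $\tilde p_{t,m}/\tilde p_{t,n}$ is non-decreasing in $t$. Hence both factors in $q^j_{t,n}$ are non-increasing in $t$. By the monotonicity of $\psi(y)/y$ and then of $\psi(y)/\sqrt y$,
$$Q^j_t\le\int_0^{P^j_t}\frac{\psi(y)}y\,dy\le2\psi(P^j_t)<1. \tag{8}$$

*The square roots.* Consider layer $k$, where $4^k\le a<4^{k+1}$. Every $n\in\mathcal N_s$ has $a_n\ge a$, and so $\hat p_n/5\le\tilde p_{T,n}\le\hat p_n$. In particular $P_{T,n}\le P_I$, and therefore
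$$q^k_{T,n}\ge\frac{\hat p_n}{P_I}\cdot\frac{\psi(P_I)}5.$$
Take $S=\{n\in\mathcal N_s\mid L_I^n\le L_I^\epsilon\}$. By (7), the square roots in (6) sum to at most $(\Psi(P_I,\epsilon)+2.3)\sqrt a$.

*The fee.* Fix $j\le k$ and put $b=a/4^j$ and $v=\ln(1+b)$. During $I$, the age of each Expert takes at most $a$ distinct positive values. Hence
$$\sum_{t\in I}P^j_t\le\sum_{h=1}^a\frac{4^j}{4^j+h}\le4^jv=ay_0,\qquad\text{where } y_0=v/b\le1.$$
The monotonicity of $\psi(y)$ and $\psi(y)/y$ gives $\psi(y)\le\psi(y_0)(1+y/y_0)$ for all $y$. Together with (8), this yields
$$\frac12\,2^{-j}\sum_{t\in I}Q_t^j\le2^{1-j}a\,\psi(y_0)=2\sqrt{av}\,e^{-\sqrt{1+\ln(b/v)}}.$$
Since $b/v=(e^v-1)/v\ge e^{v/2}$, the right-hand side is at most $2\sqrt{2a}\,re^{-r}$ with $r=\sqrt{1+v/2}$.

The function $re^{-r}$ decreases for $r\ge1$, and $r\ge\sqrt{1+(k-j)\ln2}$. Summing over $j$ and comparing with an integral, we bound the fee by
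$$2\sqrt{2a}\left(\frac1e+\frac2{\ln2}\int_1^\infty r^2e^{-r}dr\right)=\frac{2\sqrt{2a}}e\Big(1+\frac{10}{\ln2}\Big)<16.1\sqrt a.$$
As $2.3+11+16.1<30$, the first claim follows.

Bound (3) is the case $P_I=a/T$. For (2), let $I$ be the whole life of Expert $n$ so far, so that $\hat p_n=p_n$. Take $\epsilon=p_n/P_I$ and apply (4). □

**Remark 1.** Learner can assign the weights $p_n=\exp(-(\sqrt{\ln n}+1)^2)$ himself, since they sum to less than 1. His regret to the $n$th Expert to arrive is then at most $\sqrt{a\ln n}+31\sqrt a$ at age $a$, however many Experts come afterwards.

### 3.3 LOWER BOUNDS

Fix $1\le a\le T$ and cut the first $a\lfloor T/a\rfloor$ steps into *blocks* of length $a$. Fix all arrival times. Choose one Expert present from step 1 and call it the *veteran*. For each block, choose $N\ge1$ other Experts present throughout that block and call them its *challengers*. Different blocks may have the same challengers or different ones.

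We restrict Reality to losses in $\{0,1\}$. We also require every Expert that is not a current challenger to have the same loss as the veteran.

**Theorem 3.** *Suppose a strategy guarantees regret at most $R>0$ to the veteran over the first $T$ steps. Let $P\in(0,1]$ and $a\ge(\ln(N^2/P))^{3/2}$. Then for some sequence of losses, some block $I$, and some challenger $n$ of that block,*
$$L_I-L_I^n>\big(\Psi(P,1/N)-5\big)\sqrt a-\frac{7Ra}{T\sqrt P}. \tag{9}$$

*Proof.* Suppose (9) never holds. Fix a block $I$ and any history before it, and let $L_I^\circ$ be the veteran's loss on $I$. Lemma 8 provides random losses on $I$ with two properties:

- they are independent across steps, and every Expert has mean loss $1/2$ at each step;
- with probability at least $0.3\sqrt P$, some challenger $n$ has $L_I^\circ-L_I^n\ge(\Psi(P,1/N)-5)\sqrt a$.

Let $D=L_I-L_I^\circ$. The first property gives $\mathrm ED=0$. On the event in the second property, the failure of (9) gives $D\le-7Ra/(T\sqrt P)$. Hence
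$$\mathrm ED^+=\mathrm E(-D)^+\ge2.1Ra/T,$$
and so $D\ge2.1Ra/T$ for some realization of the losses.

Let Reality play such a realization in each block in turn, and zero losses after the last block. There are at least $T/(2a)$ blocks, so the regret to the veteran exceeds $R$. This is a contradiction. □

*Optimality of (3).* Take a fixed pool of $2N$ equally weighted Experts, of which the same $N$ are challengers in every block. The other half share the veteran's losses. So any strategy with $L_T\le L_T^{1/2}+c\sqrt T$ satisfies the assumption with $R=c\sqrt T$.

Put $P=a/T$ and $\epsilon=1/(2N)$, and note that $\Psi(P,1/N)\ge\Psi(P,\epsilon)-1$. If $a\ge(\ln(N^2T/a))^{3/2}$, then Reality can force
$$L_I>L_I^\epsilon+\big(\Psi(a/T,\epsilon)-6-7c\big)\sqrt a$$
on some interval $I\subseteq\{1,\dots,T\}$ of length $a$. Giving each Expert several names extends this to arbitrarily large pools with the same $\epsilon$.

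*Optimality of Theorem 1.* For $R=\rho T$ and $P=\rho^2a\le1$, the right-hand side of (9) is $(\Psi(\rho^2a,1/N)-12)\sqrt a$.

*Optimality of (2).* The achievable bounds for late Experts are described, up to a constant shift, by an analogue of Kraft's inequality. Call non-negative numbers $c_1,c_2,\dots$ *achievable* if some strategy keeps the regret to the $n$th Expert at most $c_n\sqrt a$ at every age $a$, for all arrival times and losses.

**Corollary 4.** *If $\sum_ne^{-c_n^2}\le1$, then the numbers $c_n+30$ are achievable. If the numbers $c_n$ are achievable, then $\sum_ne^{-(c_n+15)^2}\le1$. In particular, the best common constant for $N$ late Experts lies between $\sqrt{\ln N}-15$ and $\sqrt{\ln N}+30$.*

*Proof.* The first claim is (2) with $p_n=e^{-c_n^2}$.

For the second, let $c\ge1$ and suppose that $M+1$ Experts have $c_n\le c$, where $M\ge c^2$. Make the first of them the veteran. Let the others come one at a time, at the beginnings of $M$ consecutive blocks, each as the only challenger of its block. Experts with intermediate numbers come together with the next chosen Expert.

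Apply Theorem 3 with one challenger per block, $a$ large, $T=Ma$, $R=c\sqrt T$ and $P=c^2/M$. It gives $c>\sqrt{\ln(M/c^2)}-12$. Hence the number of Experts with $c_n\le c$ is at most $1+c^2e^{(c+12)^2}\le e^{(c+13)^2}$. Grouping the Experts by $c=\max\{1,\lceil c_n\rceil\}$, we obtain
$$\sum_ne^{-(c_n+15)^2}\le\sum_{c\ge1}e^{(c+13)^2-(c+14)^2}<1.\qquad\square$$

### 3.4 DISCUSSION OF BOUNDS

Late Experts are a special case of the specialists of Freund et al. (1997), so general methods apply to them. One can start each Hoeffding supermartingale in Theorem 2 of Chernov and Vovk (2010) when its Expert comes. This gives the leading term $\sqrt{2a\ln(1/p)}$, with an additional iterated logarithm. AdaNormalHedge (Luo and Schapire, 2015, Theorem 3) gives $\sqrt{3a(\ln(1/p)+O(\ln\ln T))}$ in the worst case.

The constant $\sqrt2$ is what chance alone produces. Suppose the veteran's losses are fair coin tosses and each of $N$ successive newcomers has the opposite losses for $a\gg\ln N$ steps. Staying with the veteran is then optimal in expectation, yet the luckiest newcomer wins by about $\sqrt{2a\ln N}$. Bound (2) is smaller than this random fluctuation.

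Informally, the saving comes from the fee. A stake $q$ at time scale $a$ costs about $q/\sqrt a$ per step. Over $T$ steps, Learner can therefore afford $q\approx\sqrt{a/T}$, whereas a union bound over $T/a$ blocks allows only $q\approx a/T$.

Regret on intervals was studied by Hazan and Seshadhri (2009) and Daniely et al. (2015). Luo and Schapire (2015) and Jun et al. (2017) obtained bounds of order $\sqrt{a\ln(NT)}$ by treating each pair of an Expert and a starting time as a specialist. Such bounds depend on the total number of specialists, but the optimal bound (3) does not have this form:

| Regime | Leading term of (3) with $\epsilon=1/N$ |
|---|---|
| $T/a$ bounded, $N\to\infty$ | $\sqrt{(a/2)\ln N}$ |
| $T/a=N\to\infty$ | $\frac{1+\sqrt3}2\sqrt{a\ln N}$ |
| $N$ bounded, $T/a\to\infty$ | $\sqrt{a\ln(T/a)}$ |

For a single length $a$ known in advance, Fixed Share achieves $\sqrt{(a/2)\ln(eNa)}$ (Cesa-Bianchi et al., 2012). Theorem 1 with $\rho=1/\sqrt a$ gives $\sqrt{(a/2)\ln N}+15\sqrt a$. Exact interval bounds were known for the mix loss (Adamskiy et al., 2016), and Mourtada and Maillard (2017) treated growing pools under exp-concave losses. In those settings one learning rate serves all time scales.

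Several of our ingredients are borrowed. The trade-off between regret to a favoured Expert and regret to the others was studied by Even-Dar et al. (2008), Kapralov and Panigrahy (2011), and Koolen (2013). The block-by-block argument in Theorem 3 follows that line of work and rests on the zero-mean observation of Cover (1965). The part needed for the exact leading term is Lemma 8. Cascades over time scales appear in Kapralov and Panigrahy (2011), Daniely and Mansour (2019), and Cutkosky (2020). The counters are the cumulative sums of Page (1954), and the arithmetic grid of learning rates comes from the proof of (1).

We have not optimized the constant 30, so our improvement over earlier bounds is asymptotic. Also, unlike the bound for AdaNormalHedge, ours do not become smaller on easy data.

## 4 TECHNICAL LEMMAS

### 4.1 ONE LAYER

In defensive forecasting the forecasts usually come from a fixed-point theorem. Here the intermediate value theorem is enough.

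**Lemma 5.** *System (5) has a solution.*

*Proof.* The functions $f$ and $g$ are continuous and non-negative. If $f(0)\le g(0)$, let $m=0$. Otherwise, if $f(1)\ge g(1)$, let $m=1$. In the remaining case let $m$ be a root of $f-g$.

If $\min\{f(m),g(m)\}\le1$, let $w$ be this minimum and take $\mu=\nu=m$.

Otherwise take $w=1$. Let $\mu$ be a point of $[m,1]$ where $f=1$, or $\mu=1$ if there is none. Let $\nu$ be a point of $[0,m]$ where $g=1$, or $\nu=0$ if there is none. In either case (5) holds. □

Define the two *capitals* of layer $k$ after step $t$ by
$$U_t=2^k\sum_{n,i}q_{t,n}i^{-4}\phi(\eta_iA_{t,n,i}),\qquad V_t=2^k\sum_{n,i}q_{t,n}i^{-4}\phi(\eta_iB_{t,n,i}).$$
Both are zero before the layer starts. By the definition of the counters,
$$U_t=F_t(\ell_t-\mu_t),\qquad V_t=\sum_nG_{t,n}(\nu_t-\omega_{t,n}).$$
Let $\ell'_t$ be the loss of the layer's output.

**Lemma 6.** *With admissible stakes, at every step $t\ge2^k$ we have $0\le U_t,V_t\le2^k+1$ and*
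$$\ell_t'-\ell_t+\mu_t-\nu_t\le(U_{t-1}+V_{t-1})-(U_t+V_t)+\tfrac12\,2^{-k}Q_t. \tag{10}$$

*Proof.* We first bound the capitals, by induction on $t$. If $\mu_t=1$, no counter $A$ increases, so $U_t\le U_{t-1}$.

Suppose $\mu_t<1$, so that $f(\mu_t)\le1$. The function $e^{-z}\phi(z)$ is non-decreasing, which gives $\phi(z-\eta_i)\le e^{-2^{-k}}\phi(z)$. Hence
$$1\ge f(\mu_t)\ge\big(1-e^{-2^{-k}}\big)F_t(1-\mu_t)\ge\frac{U_t}{2^k+1}.$$
The same argument applies to $V_t$, with the cases $\nu_t=0$ and $g(\nu_t)\le1$.

Now we prove (10). Let $X$ be a zero-mean random variable with values in an interval of length 1. Hoeffding's lemma states that $\mathrm Ee^{\eta X}\le e^{\eta^2/8}$. Since $\phi(z)\le e^z-1-z$ for all real $z$, for every $A\ge0$ we get
$$\mathrm E\,\phi\big(\eta(A+X)-\eta^2/8\big)\le\phi(\eta A)+\eta^2/8.$$
The stakes do not increase and new counters start from zero. Therefore
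$$\mathrm EF_t(X)\le U_{t-1}+\delta,\qquad\sum_n\mathrm EG_{t,n}(X)\le V_{t-1}+\delta,$$
where
$$\delta=2^kQ_t\sum_ii^{-4}\frac{\eta_i^2}8=\frac{\pi^2}{48}\,2^{-k}Q_t\le\frac14\,2^{-k}Q_t.$$

Since $F_t$ is convex, it lies below its chord on $[-\mu_t,1-\mu_t]$:
$$U_t\le\big[(1-\mu_t)F_t(-\mu_t)+\mu_tF_t(1-\mu_t)\big]+f(\mu_t)(\ell_t-\mu_t).$$
The bracket has the form $\mathrm EF_t(X)$. By (5), either $f(\mu_t)=w$, or $f(\mu_t)\ge w$ and $\ell_t-\mu_t\le0$. Thus
$$U_t\le U_{t-1}+\delta+w(\ell_t-\mu_t).$$
In the same way,
$$V_t\le V_{t-1}+\delta+g(\nu_t)(\nu_t-\vec u\cdot\vec\omega_t)\le V_{t-1}+\delta+w(\nu_t-\vec u\cdot\vec\omega_t).$$
Add the two inequalities. We have $w(\ell_t-\vec u\cdot\vec\omega_t)=\ell_t-\ell_t'$, and the last line of (5) gives $w(\mu_t-\nu_t)=\mu_t-\nu_t$. This yields (10). □

### 4.2 THE WHOLE CASCADE

**Lemma 7.** *Algorithm 1 with admissible stakes satisfies (6).*

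*Proof.* Let $J=\{t\in I\mid t\ge2^k\}$. This interval contains $T$, and layers $0,\dots,k$ are active throughout it. Learner loses at most $2^k\le\sqrt a$ on $I\setminus J$.

Sum (10) over $t\in J$ and over the layers $j=0,\dots,k$. The losses telescope, because the output of each layer is the input of the next. For $j<k$ we drop the non-negative terms $\mu_t-\nu_t$. The capitals contribute at most
$$\sum_{j=0}^k2(2^j+1)=2^{k+2}+2k\le5\sqrt a.$$
With $\ell_t,\mu_t,\nu_t$ now referring to layer $k$, and with $L^*=\max_{n\in S}L_I^n$, we obtain
$$L_I-L^*\le\sum_{t\in J}(\ell_t-\mu_t)+\Big(\sum_{t\in J}\nu_t-L^*\Big)+6\sqrt a+\text{fee}. \tag{11}$$

Consider the second term on the right. Since $V_T\le2^{k+1}$, and $e^z\le2\phi(z)+2$ for $z\ge0$, for every $i$ we have
$$\sum_nq_{T,n}e^{\eta_iB_{T,n,i}}\le4i^4+2Q_T\le6i^4.$$
For $n\in S$, the definition of the counters gives $B_{T,n,i}\ge\sum_{t\in J}\nu_t-L^*-a\eta_i/8$. Writing $D=\ln(1/q_T(S))\ge0$, we conclude that
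$$\sum_{t\in J}\nu_t-L^*\le\frac{D+\ln(6i^4)}{\eta_i}+\frac{a\eta_i}8.$$
Choose $i=\lfloor2^k\sqrt{8D/a}\rfloor+1$. We have $\ln(6i^4)\le2.3\,i$ for all positive integers $i$, and $\sqrt a/2<2^k\le\sqrt a$. So the right-hand side is at most
$$\sqrt{aD/2}+2.3\cdot2^k+a2^{-k}/8\le\sqrt{aD/2}+2.5\sqrt a.$$

For the first term in (11), note that $A_{T,n,i}\ge\sum_{t\in J}(\ell_t-\mu_t)-a\eta_i/8$ for every $n\in\mathcal N_s$. The same computation with $U_T$ gives the same bound with $D=\ln(1/q_T(\mathcal N_s))$. Substituting both bounds into (11) gives (6). □

### 4.3 SIMULTANEOUS GOOD AND BAD LUCK

The upper bound adds two rare deviations: the bad luck of the input and the good luck of an Expert. The next lemma shows that they can be made to occur together, with probability of the order allowed for either one alone. The proof is a change of measure, as in the covering arguments of rate-distortion theory.

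**Lemma 8.** *Let $P\in(0,1]$, $N\ge1$ and $a\ge(\ln(N^2/P))^{3/2}$. There are random losses in $\{0,1\}$ for a veteran and $N$ challengers on an interval $I$ of length $a$ with the following properties. They are independent across steps, each has mean $1/2$, and*
$$\Pr\Big(L_I^\circ-\min_nL_I^n\ge\big(\Psi(P,1/N)-5\big)\sqrt a\Big)\ge0.3\sqrt P.$$

*Proof.* Put
$$y=\big(\sqrt{\ln(1/P)}-3\big)^+,\quad y'=\big(\sqrt{\ln(N^2/P)}-3\big)^+,\quad\theta=\frac y{\sqrt a},\quad\theta'=\frac{y'}{\sqrt a}.$$
If $y'>0$ then $a\ge(y'+3)^3$. Hence in all cases $0\le\theta\le\theta'<1/2$ and $y^3\le(y')^3\le a$.

Take independent random signs $\xi_t$ with mean 0 and $\sigma_{t,n}$ with mean $y/y'$ (mean 0 if $y'=0$). Let $\zeta_{t,n}=\xi_t\sigma_{t,n}$. The veteran loses $(1+\xi_t)/2$, and challenger $n$ loses $(1-\zeta_{t,n})/2$.

Let $H_n$ be the event that
$$\Big|\sum_t\xi_t-y\sqrt a\Big|\le2\sqrt a\quad\text{and}\quad\Big|\sum_t\zeta_{t,n}-y'\sqrt a\Big|\le2\sqrt a.$$
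On $H_n$,
$$L_I^\circ-L_I^n\ge\frac{y+y'-4}2\sqrt a\ge\big(\Psi(P,1/N)-5\big)\sqrt a.$$
It remains to bound $\Pr(\bigcup_nH_n)$ from below.

Let $Z'=\prod_t(1+\theta'\zeta_{t,1})$ and $Z=\prod_t(1+\theta\xi_t)$, and note that $\mathrm E(Z'\mid\xi)=Z$. Under the measure with density $Z'$, the steps are independent, each $\zeta_{t,1}$ has mean $\theta'$, and each $\xi_t$ has mean $\theta$. Two applications of Chebyshev's inequality give
$$\mathrm E(Z'\mathbf 1_{H_1})\ge1/2.$$

On $H_1$, using $\operatorname{artanh}\theta\le\theta+\theta^3$ and $y^3\le a$, we have
$$\ln Z=\frac a2\ln(1-\theta^2)+\operatorname{artanh}(\theta)\sum_t\xi_t\le-\frac{y^2}2+y(y+2)\Big(1+\frac{y^2}a\Big)\le\frac{(y+3)^2}2.$$
Hence $Z\le1/\sqrt P$ on $H_1$. This also holds for $y=0$, when $Z=1$. In the same way, $Z'\le N/\sqrt P$ on $H_1$.

Let $h=\Pr(H_1\mid\xi)$. The quantity $\mathrm E(Z'\mathbf 1_{H_1}\mid\xi)$ is at most $Nh/\sqrt P$. When $h>0$, it is also at most $Z\le1/\sqrt P$. Therefore
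$$\mathrm E\min\{1,Nh\}\ge\sqrt P\;\mathrm E(Z'\mathbf 1_{H_1})\ge\sqrt P/2.$$
Given $\xi$, the events $H_n$ are independent and each has probability $h$. So
$$\Pr\Big(\bigcup_nH_n\Big)=\mathrm E\big(1-(1-h)^N\big)\ge\Big(1-\frac1e\Big)\mathrm E\min\{1,Nh\}>0.3\sqrt P.\qquad\square$$
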